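Claude

*Autonomous unpublished manuscript*

УДК 004.85

# HOW MANY THRESHOLDS DOES A NEURON NEED TO REALIZE A DECISION LIST?

**ABSTRACT** *Kotsovsky proved that a decision list is realizable on a bithreshold neuron if its terms are two-variable functions with exactly two true points and all its outputs equal 1. We determine what happens when these conditions are dropped and the neuron may have arbitrary real weights and any number of thresholds. For lists in $n$ variables, the worst-case number of thresholds is $\Theta(n)$ if only the condition on outputs is dropped. It is $2^{n-o(n)}$ if the outputs equal 1 but all two-variable terms are admitted, and this holds already for monotone 2-DNF formulas. If both conditions are relaxed, it is $2^{n-\Theta(\sqrt n)}$. More generally, it is $2^{n-\Theta(n^{1/k})}$ for terms of $k$ variables and arbitrary outputs, for every fixed $k\ge2$. We also classify all finite sets of term types. For lists with outputs 1, two thresholds suffice when the zero set of each term type is the solution set of a linear equation on the cube, and $2^{\Omega(n)}$ thresholds are needed in the worst case otherwise.*

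**Keywords:** *bithreshold neuron, multithreshold neuron, decision list, lower bound, antichain.*

## Introduction

A multithreshold neuron computes one weighted sum of its inputs and changes its output whenever the sum passes a threshold. Any Boolean function of $n$ variables is realizable with $2^n-1$ thresholds, so the question is which functions need few. One threshold suffices for a decision list of single literals [1, Theorem 3.9]. Kotsovsky [2, Proposition 3] found an analogue for two thresholds. A decision list is bithreshold if

1) each term is a function of two variables with exactly two true points (the last term may be any bithreshold function);
2) each output equals 1.

It is natural to ask whether these conditions can be weakened, perhaps at the price of more thresholds.

Some obstacles are known. Bohossian and Bruck [3] compared neurons having polynomially many thresholds with depth-two threshold circuits. The discrepancy bound of Buhrman, Vereshchagin and de Wolf [4] implies that some list with two-variable terms needs more than polynomially many thresholds. Diamond and Yehudayoff [5] used set disjointness, the negation of $x_1y_1\vee\dots\vee x_my_m$, to obtain an exponential bound for the related problem of exact covering by hyperplanes. The exponential bounds for lists of threshold functions [6, 7] also apply to multithreshold neurons. They say nothing about lists with short terms, which are themselves short lists of threshold functions.

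All these lower bounds divide the variables between two communicating parties. A neuron with $d$ thresholds can be evaluated by about $\log d$ comparisons, and any function can be evaluated with $n/2+1$ bits of communication. This approach therefore stops near $2^{n/2}$ thresholds. We use translations of the weighted sum instead and reach $2^{n-o(n)}$. We know of no earlier bound of this strength for decision lists with two-variable terms.

## Goal

We pursue three goals. The first is to find all types of terms that may replace those in condition 1, and the cost of dropping condition 2 alone. The second is to find the cost of dropping both conditions. The third is to find the cost of dropping condition 1 alone, while keeping terms of two variables.

## Basic definitions

Logarithms and entropies are binary, and $[N]=\{1,\dots,N\}$.

A *neuron with $d$ thresholds* has a weight vector $\mathbf w\in\mathbb R^n$ and thresholds $t_1<\dots<t_d$, none of which equals a sum $(\mathbf w,\mathbf x)$ with $\mathbf x\in\{0,1\}^n$. Its output is a $\{0,1\}$-valued function of this sum that changes exactly at the thresholds. Either output is allowed below $t_1$. Let $\tau(f)$ be the least number of thresholds of a neuron realizing $f$. We may use affine forms as weighted sums, since a constant term only moves the thresholds.

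As in [2], $f$ is *bithreshold* if $f(\mathbf x)=0\Leftrightarrow t_1<(\mathbf w,\mathbf x)<t_2$ for some $\mathbf w,t_1,t_2$. Moving the thresholds slightly shows that then $\tau(f)\le2$.

We need two simple upper bounds. If $f$ is determined by an affine form taking at most $M$ values on the cube, then $\tau(f)<M$. If $f$ differs in at most $D$ points from a function that depends on $m$ variables, then

$$\tau(f)\le 2^m-1+2D. \tag{1}$$

To prove (1), take distinct powers of two as weights and give the largest to those $m$ variables. Changing one entry of a binary sequence creates at most two new alternations.

The *decision list* [8] $(f_1,c_1),\dots,(f_r,c_r)$ has Boolean functions $f_i$ as *terms* and bits $c_i$ as *outputs*. Its value is the output of the first true term, or 0 if no term is true. If all outputs equal 1, it is the disjunction of its terms. It is a *$k$-decision list* if each term depends on at most $k$ variables.

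Let $B$ be a finite set of Boolean functions. A *$B$-list* is a list whose terms arise from members of $B$ by substituting literals or constants for the arguments. Let $T_B(n)$ be the maximum of $\tau$ over $B$-lists in $n$ variables. Let $T^1_B(n)$ be the maximum over those with all outputs equal to 1.

We call $h$ *flat* if there is a real affine form $\ell$ such that $h(\mathbf x)=0\Leftrightarrow\ell(\mathbf x)=0$ on the cube. Equivalently, the affine hull of $h^{-1}(0)$ contains no other point of the cube. Indeed, in that case a generic form vanishing on the hull is nonzero at all the other points.

**Example.** The functions $x\oplus y$ and $x\vee y$ are flat, with $\ell=x-y$ and $\ell=x+y$. All two-variable functions with two true points are flat. The functions $xy$ and $x\oplus y\oplus z$ are not.

## Classification of terms

Flat functions are the negations of the exact threshold functions studied in [9]. The construction of [2], which adds a large multiple of a linear form to the weighted sum, works for all of them.

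**Proposition 1.** *Let $h$ be flat, and let $f$ equal a constant $c$ where $h=1$ and a function $g$ where $h=0$. Then $\tau(f)\le\tau(g)+2$. If $c=1$ and $g$ is bithreshold, then so is $f$. Every decision list in $n$ variables with flat terms satisfies $\tau\le 2n+2$.*

**Proof.** Take a neuron for $g$ with weights $\mathbf w$, and a form $\ell$ for $h$. Let $R$ exceed the absolute values of all sums and thresholds of the neuron. For large $D$, the form $(\mathbf w,\mathbf x)+D\ell(\mathbf x)$ lies outside $[-R,R]$ where $h=1$, and it equals $(\mathbf w,\mathbf x)$ where $h=0$. Assigning the output $c$ outside $[-R,R]$ costs at most two thresholds. It costs none if $c=1$ and $g$ is given by a bithreshold neuron.

In a list with flat terms, delete every term that is never the first true one. If $\ell_1,\ell_2,\dots$ are the forms of the remaining terms, then the affine subspaces $\{\ell_1=\dots=\ell_i=0\}$, $i\ge0$, strictly decrease. Hence at most $n+1$ terms remain. ∎

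The linear growth cannot be avoided, even under condition 1.

**Proposition 2.** *Let $c_i=(m+1-i)\bmod 2$. The list $f=(x_1\oplus y_1,c_1),\dots,(x_m\oplus y_m,c_m)$ satisfies $\tau(f)\ge m/2$.*

**Proof.** We have $f(\mathbf x,\mathbf y)=c_j$, where $j$ is the first position at which $\mathbf x$ and $\mathbf y$ differ, and $j=m+1$ if they are equal. Take an optimal neuron and sort all $\mathbf x\in\{0,1\}^m$ by their contribution to the sum. For each $\mathbf y$, the value $f(\mathbf x,\mathbf y)$ changes at most $\tau(f)$ times along this order.

Let consecutive vectors $\mathbf x,\mathbf x'$ first differ at position $j$, and let $\mathbf y$ be uniformly random. With probability $2^{1-j}$, it shares their first $j-1$ bits. It then agrees at position $j$ with one of them, say $\mathbf x$, so $f(\mathbf x',\mathbf y)=c_j$. With conditional probability at least $1/2$ we have $f(\mathbf x,\mathbf y)=c_{j+1}\ne c_j$. Thus the pair gives a change with probability at least $2^{-j}$.

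All $2^j$ prefixes of length $j$ occur in the order, so at least $2^j-1$ consecutive pairs first differ at a position at most $j$. The expected number of changes is therefore at least $\sum_{j=1}^m2^{j-1}2^{-j}=m/2$. ∎

We next show that every term that is not flat is exponentially expensive. The tool is the known bound on the Sperner capacity of a directed cycle [10–12]:

(∗) *If $L\ge2$ and $F\subseteq(\mathbb Z/L\mathbb Z)^m$ has more than $(L-1)^m$ elements, then $\mathbf b-\mathbf a\in\{0,1\}^m$ for some distinct $\mathbf a,\mathbf b\in F$.*

We recall its proof. Let $\omega$ be a primitive $L$-th root of unity, and put $P_{\mathbf a}=\prod_{i=1}^m\prod_{j=2}^{L-1}(X_i-\omega^{a_i+j})$. If there is no such pair, then for $\mathbf a,\mathbf b\in F$ the value of $P_{\mathbf a}$ at $(\omega^{b_1},\dots,\omega^{b_m})$ is nonzero exactly when $\mathbf a=\mathbf b$. So these polynomials are linearly independent. They lie in a space of dimension $(L-1)^m$, a contradiction.

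**Proposition 3.** *If $h:\{0,1\}^k\to\{0,1\}$ is not flat, then the disjunction $f$ of $2m$ copies of $h$ on disjoint sets of variables satisfies $\tau(f)\ge2^{cm}$ for all large $m$, where $c>0$ depends only on $h$.*

**Proof.** Put $Z=h^{-1}(0)$, and let $\mathbf p\notin Z$ be a point of the cube in the affine hull of $Z$. Write $\mathbf p$ as a rational affine combination of $Z$, clear denominators, and move the negative summands to the other side. We obtain

$$\mathbf u_0+\dots+\mathbf u_{L-1}=\mathbf v_0+\dots+\mathbf v_{L-1},\qquad \mathbf u_j\in Z\cup\{\mathbf p\},\quad \mathbf v_j\in Z,\quad \mathbf u_{L-1}=\mathbf p,$$

with $L\ge2$. Hence $\varphi(0)=\mathbf 0$ and $\varphi(j+1)=\varphi(j)+\mathbf u_j-\mathbf v_j$ define a function on residues modulo $L$. For $\mathbf a\in\{0,\dots,L-1\}^m$ put $\Phi(\mathbf a)=(\varphi(a_1),\dots,\varphi(a_m))\in\mathbb R^{km}$.

Let $(\mathbf w',\mathbf w'')$ be the weights of an optimal neuron for $f$, each part serving $m$ copies. Define

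$$\delta(\mathbf w)=\min\{|(\mathbf w,\mathbf u-\mathbf v)|:\ \mathbf v\in Z^m,\ \mathbf u\in\{0,1\}^{km}\setminus Z^m\}.$$

Both $\delta(\mathbf w')$ and $\delta(\mathbf w'')$ are positive, as we see by fixing the other half of the input in $Z^m$. By symmetry assume $\delta(\mathbf w')\le\delta(\mathbf w'')=\delta$.

Let $C$ be a maximal set of numbers $(\mathbf w'',\mathbf v)$, $\mathbf v\in Z^m$, with pairwise distances at least $\delta$. Take $\mathbf u,\mathbf v$ attaining $\delta(\mathbf w')$. For each $\gamma\in C$, the open interval between $(\mathbf w',\mathbf u)+\gamma$ and $(\mathbf w',\mathbf v)+\gamma$ contains a threshold. These intervals are disjoint, so $\tau(f)\ge|C|$.

We claim that an interval of length less than $\delta$ contains $(\mathbf w'',\Phi(\mathbf a))$ for at most $mL(L-1)^m$ vectors $\mathbf a$. Otherwise more than $(L-1)^m$ of these vectors have the same integer sum of coordinates. Choose $\mathbf a,\mathbf b$ among them by (∗). Their sums are equal, so $a_i=L-1$ and $b_i=0$ for some $i$. Every block of $\Phi(\mathbf b)-\Phi(\mathbf a)$ is zero or some $\mathbf u_j-\mathbf v_j$, and block $i$ is $\mathbf p-\mathbf v_{L-1}$. Thus $\Phi(\mathbf b)-\Phi(\mathbf a)$ is the difference of a cube point outside $Z^m$ and a point of $Z^m$. This contradicts the definition of $\delta$ and proves the claim.

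It remains to cover the numbers $(\mathbf w'',\Phi(\mathbf a))$ by few such intervals. Fix $\mathbf z_0\in Z$. Since $\mathbf p$ lies in the affine hull of $Z$, we can write $\varphi(j)=\sum_{\mathbf z\in Z}\lambda_{j\mathbf z}(\mathbf z-\mathbf z_0)$. Put $\Lambda=\sum_{j,\mathbf z}|\lambda_{j\mathbf z}|$. Let $\mathbf g_{j\mathbf z}(\mathbf a)\in Z^m$ have $\mathbf z$ in the blocks where $a_i=j$, and $\mathbf z_0$ elsewhere. Then

$$\Phi(\mathbf a)=\sum_{j,\mathbf z}\lambda_{j\mathbf z}\bigl(\mathbf g_{j\mathbf z}(\mathbf a)-(\mathbf z_0,\dots,\mathbf z_0)\bigr).$$

By maximality, each $(\mathbf w'',\mathbf g_{j\mathbf z}(\mathbf a))$ is within $\delta$ of an element of $C$. So $(\mathbf w'',\Phi(\mathbf a))$ is within $\Lambda\delta$ of one of at most $|C|^{L|Z|}$ fixed numbers. Together with the claim, this gives

$$L^m\le(2\Lambda+1)\,|C|^{L|Z|}\,mL(L-1)^m .$$

As $L$, $\Lambda$ and $|Z|$ depend only on $h$, the size of $C$ is exponential in $m$. ∎

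**Corollary 1.** *Let $B$ be a finite set of Boolean functions.*

1) *If the zero set of each member of $B$ is a subcube or is empty, then $T_B(n)\le1$.*
2) *If all members are flat and case 1 does not hold, then $T_B^1(n)=2$ and $\frac12\lfloor n/2\rfloor\le T_B(n)\le2n+2$ for $n\ge2$.*
3) *If some member is not flat, then $T^1_B(n)$ and $T_B(n)$ are both $2^{\Theta(n)}$.*

**Proof.** In case 1, each term is a constant or a disjunction of literals. The list expands into a list of literals, which is a threshold function [1]. Case 3 follows from Proposition 3 and $\tau<2^n$.

In case 2, Proposition 1 gives the upper bounds. Choose $h\in B$ whose zero set $Z$ is nonempty and is not a subcube. There are $\mathbf z,\mathbf z'\in Z$ and $\mathbf u\notin Z$ with $u_i\in\{z_i,z'_i\}$ for all $i$, since otherwise $Z$ would be the product of its coordinate projections. The cube point $\mathbf u'=\mathbf z+\mathbf z'-\mathbf u$ satisfies $\ell(\mathbf u')=-\ell(\mathbf u)\ne0$. Therefore

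$$h\bigl(\mathbf z+x(\mathbf u-\mathbf z)+y(\mathbf u'-\mathbf z)\bigr)=x\oplus y,$$

and each argument of $h$ here is a literal or a constant. The lower bounds follow from $\tau(x\oplus y)=2$ and Proposition 2. ∎

## Decision lists with arbitrary terms and outputs

The constant in the exponent of Proposition 3 is small. To approach $2^n$ we use a different observation. Say that a vector $\mathbf s\in\mathbb Z^n$ *separates* $\mathbf x$ and $\mathbf x'$ if $\mathbf x+\mathbf s$ and $\mathbf x'+\mathbf s$ lie in the cube and $f$ takes different values at them.

**Proposition 4.** *Let $E\subseteq\{0,1\}^n$, let $S\subset\mathbb Z^n$ be finite, and let $M\ge2$. Suppose that every $M$-element subset of $E$ contains two points separated by a vector of $S$. Then $|S|\,\tau(f)\ge\lfloor|E|/M\rfloor$.*

**Proof.** Sort $E$ by the weighted sum of an optimal neuron, and form $\lfloor|E|/M\rfloor$ disjoint groups of $M$ consecutive points. In each group take a pair $\mathbf x,\mathbf x'$ separated by some $\mathbf s\in S$. The open interval between $(\mathbf w,\mathbf x)$ and $(\mathbf w,\mathbf x')$ contains a number $t_i-(\mathbf w,\mathbf s)$. Intervals from different groups are disjoint, and there are at most $|S|\,\tau(f)$ such numbers. ∎

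**Proposition 5.** *Let $k\ge2$, $p=\lceil n^{1/k}\rceil$ and $n>kp$. There is an explicit $k$-decision list $f$ in $n$ variables with*

$$\tau(f)\ge 2^{\,n-(k+1)p-1}/p^{k-1}.$$

**Proof.** Take $kp$ control variables: $u_1,\dots,u_p$ and $y_{ij}$ with $i\in[k-1]$, $j\in[p]$. For $a\in[p]^{k-1}$ put $Y_a=y_{1a_1}\cdots y_{k-1,a_{k-1}}$. Place the other $n-kp\le p^k$ variables in distinct cells of a table $(x_{ab})$, $a\in[p]^{k-1}$, $b\in[p]$. Unused cells hold the constant 0.

The list consists of blocks $b=1,\dots,p$, in this order. Block $b$ contains the pairs $(Y_ax_{ab},1)$ for all $a$, followed by $(u_b,0)$.

Let $E$ be the set of inputs whose control variables are all 0. For two distinct points of $E$, choose a row $a$ in which they differ. Let $b$ be the first differing position in that row, and let $\xi\in\{0,1\}^{b-1}$ be their common prefix there. Consider the vector that sets $u_b$ and the variables of $Y_a$ to 1 and subtracts $\xi$ from this prefix. After we add it to either point, no term before block $b$ is true, and block $b$ returns $x_{ab}$. So it separates the two points.

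There are at most $p^{k-1}2^p$ triples $(a,b,\xi)$. Apply Proposition 4 with $M=2$ and $|E|=2^{n-kp}$. ∎

For the matching upper bound we approximate a list by one with fewer variables. Such approximations were obtained for DNF formulas by means of sunflowers in [13], and for decision lists in [14]. The stated bounds have an exponent $O(k)$. We need the exponent $k$ itself, so we give the sunflower argument in full.

A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, its *core*. Removing the core from these sets leaves the *petals*. By the Erdős–Rado lemma [15], any family of more than $k!\,q^k$ sets of size $k$ contains a sunflower with $q+1$ members.

**Proposition 6.** *For fixed $k\ge2$, every $k$-decision list $f$ in $n$ variables satisfies $\tau(f)\le2^{\,n-\Omega(n^{1/k})}$.*

**Proof.** Put $q=\lfloor(n/(2k\cdot k!))^{1/k}\rfloor$, and let $n$ be so large that $q\ge2$. Expand the terms into conjunctions of exactly $k$ literals on distinct variables, and delete repetitions. Regard each term as a set of literals.

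Scan the list, and discard a term if it contains the core of a sunflower formed by $q$ terms retained earlier. The retained terms contain no sunflower with $q+1$ members, because its last member would have been discarded. So there are at most $k!\,q^k$ of them, and they form a list $g$ depending on at most $n/2$ variables.

At most $2^kn$ sets occur as cores, since each is a subset of a retained term. For each core fix the first sunflower of $q$ retained terms with that core to be completed. If $f(\mathbf x)\ne g(\mathbf x)$, then the first true term of $f$ was discarded because of some core. This core is true at $\mathbf x$. All members of its fixed sunflower come earlier and are false, so all its petals are false.

The petals are nonempty disjoint sets of literals, so each shares a variable with at most $k$ others. Hence at least $q/(k+1)$ of them have pairwise disjoint sets of variables. It follows that $f$ and $g$ differ on at most a fraction $2^kn(1-2^{-k})^{q/(k+1)}=2^{-\Omega(n^{1/k})}$ of the cube. Now apply (1). ∎

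**Corollary 2.** *For every fixed $k\ge2$, the maximum of $\tau$ over $k$-decision lists in $n$ variables is $2^{\,n-\Theta(n^{1/k})}$.*

## Decision lists with unit outputs

We now keep condition 2 and admit all terms of two variables. The resulting lists are the 2-DNF formulas. The terms with output 0, which allowed us to read a single bit in Proposition 5, are no longer available.

A disjunction of variables can still separate two points after a translation, provided their restrictions to these variables are distinct and comparable. We shall find $o(N)$ small sets of coordinates such that every subset of $\{0,1\}^N$ above some size $2^{o(N)}$ contains such a pair for one of the sets.

An *antichain* is a set of binary vectors in which no two distinct vectors are comparable coordinatewise. We first need a known form of Sperner's theorem. Its proof by decomposition into fair coins follows [16].

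**Proposition 7.** *Let $\nu$ be a product distribution on $\{0,1\}^K$ with coordinate means $p_i$, and let $Q=\sum_i2\min(p_i,1-p_i)>0$. Every antichain has $\nu$-measure at most $Q^{-1/2}$.*

**Proof.** Generate coordinate $i$ as follows. With probability $2\min(p_i,1-p_i)$ toss a fair coin, and otherwise use the more likely value. Condition on the set of coordinates for which coins are tossed, and let $J$ be its size. By Sperner's theorem, the antichain has conditional probability at most $\binom J{\lfloor J/2\rfloor}2^{-J}\le(J+1)^{-1/2}$. Moreover,

$$\mathbb E\frac1{J+1}=\int_0^1\mathbb E\,t^J\,dt\le\int_0^1e^{-Q(1-t)}dt\le\frac1Q .$$

The Cauchy–Schwarz inequality completes the proof. ∎

For a tuple $A=(a_1,\dots,a_K)\in[N]^K$, write $\mathbf x_A=(x_{a_1},\dots,x_{a_K})$.

**Proposition 8.** *Let $N$ be sufficiently large, and put*

$$\varepsilon=21/\log\log\log N,\qquad K=\lceil2^{20/\varepsilon}\rceil,\qquad m=\lceil\varepsilon N\rceil .$$

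*There are $A_1,\dots,A_m\in[N]^K$ with the following property. Every $F\subseteq\{0,1\}^N$ with $|F|\ge2^{2\varepsilon N}$ contains points $\mathbf x,\mathbf x'$ such that $\mathbf x_{A_j}\le\mathbf x'_{A_j}$ and $\mathbf x_{A_j}\ne\mathbf x'_{A_j}$ for some $j$.*

**Proof.** Put $r=2^K$, $\beta=(32/(\varepsilon^3K))^{1/2}$ and $\theta=2^{-8r/\varepsilon}$. Since $K=\lceil(\log\log N)^{20/21}\rceil$, we have $r=(\log N)^{o(1)}$ and $\theta=N^{-o(1)}$. Also $4\beta\le2^{-9/\varepsilon}$ when $\varepsilon$ is small. Hence, for large $N$,

$$m\le N,\qquad\varepsilon^2K\ge100,\qquad(4\beta)^r\le\frac\theta2,\qquad\frac{K^2}{\varepsilon N\beta^2}\le\frac\theta2 . \tag{2}$$

*Choice of the tuples.* For $U\subseteq[N]$, call a tuple *$U$-rich* if at least $\varepsilon K/4$ of its entries lie in $U$. For a sequence $\Xi=(\mathbf x^1,\dots,\mathbf x^r)$ of cube points, let $W(U,\Xi)$ be the set of $U$-rich tuples $A$ for which $\{\mathbf x^1_A,\dots,\mathbf x^r_A\}$ is an antichain.

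Choose $A_1,\dots,A_m$ independently and uniformly. We show that with positive probability both of the following hold.

(a) For every $U$ with $|U|\ge\varepsilon N/2$, more than half of the $A_j$ are $U$-rich.

(b) For all $U$ and $\Xi$ such that $W(U,\Xi)$ has density at most $\theta$ in $[N]^K$, fewer than half of the $A_j$ lie in $W(U,\Xi)$.

For $U$ as in (a), the Chernoff bound shows that a random tuple fails to be $U$-rich with probability at most $e^{-\varepsilon K/16}$. So (a) fails with probability at most $2^N2^me^{-\varepsilon Km/32}\le4^Ne^{-3N}$. Property (b) fails with probability at most $2^{(r+1)N}2^m\theta^{m/2}\le2^{(r+2)N-4rN}$. Both bounds tend to 0. Fix tuples satisfying (a) and (b), and let $F$ be given.

*Choice of a subset of $F$.* We pass to a subset in which most $K$-tuples of coordinates are nearly independent. This is a variant of the conditioning argument of [17].

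For nonempty $G\subseteq F$, let $X$ be uniform on $G$, and put

$$\Psi(G)=\varepsilon\sum_{i=1}^NH(X_i)-\log|G|,$$

where $H$ denotes entropy. Fix $G$ minimizing $\Psi$, together with its $X$. Since $\Psi(G)\le\Psi(F)\le-\varepsilon N$, we have $H(X)=\log|G|\ge\varepsilon N$.

Let $V$ be any function of $X$. Given $V=v$, the vector $X$ is uniform on a set $G_v$, and $\mathbb E\log|G_V|=\log|G|-H(V)$. Averaging the inequalities $\Psi(G_v)\ge\Psi(G)$ gives the following bound on mutual information:

$$\sum_{i=1}^N I(X_i;V)\le H(V)/\varepsilon . \tag{3}$$

Let $\mu_A$ be the distribution of $X_A$, and let $\nu_A$ be the product of its $K$ marginals. The Kullback–Leibler divergence of $\mu_A$ from $\nu_A$ is

$$D(A)=\sum_{l=1}^KI(X_{a_l};X_{a_1},\dots,X_{a_{l-1}}).$$

By (3), its mean over uniform $A$ is at most $K^2/(\varepsilon N)$. By Markov's inequality and (2), the tuples with $D(A)>\beta^2$ have density at most $\theta/2$. For every other tuple, Pinsker's inequality shows that $\mu_A$ and $\nu_A$ differ by at most $\beta$ on each event.

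*Finding the pair.* Put $U=\{i:H(X_i)\ge\varepsilon/2\}$. From $\sum_iH(X_i)\ge H(X)\ge\varepsilon N$ we get $|U|\ge\varepsilon N/2$. A bit with mean $p$ has entropy at most $2\sqrt{p(1-p)}$. So the mean $p_i$ of $X_i$ satisfies $2\min(p_i,1-p_i)\ge\varepsilon^2/8$ for $i\in U$.

Suppose that $A$ is $U$-rich and $D(A)\le\beta^2$. Proposition 7 applies to $\nu_A$ with $Q\ge\varepsilon^3K/32=\beta^{-2}$. Hence each antichain has $\mu_A$-measure at most $2\beta$. Let $\Xi$ consist of $r$ independent copies of $X$. There are at most $2^{2^K}=2^r$ antichains in $\{0,1\}^K$, so

$$\Pr[A\in W(U,\Xi)]\le2^r(2\beta)^r\le\theta/2 .$$

Adding the tuples with $D(A)>\beta^2$, we see that the expected density of $W(U,\Xi)$ is at most $\theta$. Fix $\Xi\in G^r$ for which the density is at most $\theta$. By (a) and (b), some $A_j$ is $U$-rich and lies outside $W(U,\Xi)$. The restrictions to $A_j$ of two points of $\Xi$ are then distinct and comparable. ∎

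**Proposition 9.** *For all large $n$ there is a monotone 2-DNF formula $f$ in $n$ variables with*

$$\tau(f)\ge2^{\,n-O(n/\log\log\log n)}.$$

**Proof.** Take the largest $N$ with $N+m\le n$, where $m$ is as in Proposition 8. Then $N=n-O(n/\log\log\log n)$. Using the tuples of that proposition, define

$$f(\mathbf x,\mathbf y)=\bigvee_{j=1}^m\ \bigvee_{i\in A_j}y_jx_i .$$

Any remaining variables are dummy and do not affect $\tau$.

Let $E$ be the set of the $2^N$ inputs with $\mathbf y=\mathbf 0$, and let $M=\lceil2^{2\varepsilon N}\rceil$. Any $M$ points of $E$ include $\mathbf x,\mathbf x'$ with $\mathbf x_{A_j}\le\mathbf x'_{A_j}$ and $\mathbf x_{A_j}\ne\mathbf x'_{A_j}$ for some $j$. Consider the vector that sets $y_j$ to 1 and subtracts $x_i$ from each coordinate $i$ occurring in $A_j$. It sends $\mathbf x$ to a false point of $f$ and $\mathbf x'$ to a true point.

There are at most $m2^K$ such vectors. Proposition 4 gives $\tau(f)\ge\lfloor2^N/M\rfloor/(m2^K)=2^{N-O(\varepsilon N)}$. ∎

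Condition 2 does give some saving over general lists.

**Proposition 10.** *Every 2-DNF formula $f$ in $n$ variables satisfies $\tau(f)\le2^{\,n-\Omega(n/\log n)}$.*

**Proof.** We may assume that each term is a conjunction of two literals on distinct variables. Take a maximal family of terms with pairwise disjoint sets of variables, and let $q$ be its size. Then $f$ has at most $(3/4)^q2^n$ zeros. If $q\ge n/(10\log n)$, apply (1) with the constant function 1.

Suppose that $q<n/(10\log n)$. Every term contains one of the $4q$ literals on the $2q$ chosen variables. For each of these literals, count the true literals that form a term with it. These counts and the chosen variables are $6q$ affine forms with values in $\{0,\dots,n\}$, and together they determine $f$. Using them as digits in base $n+1$ gives a single form that determines $f$. Thus $\tau(f)<(n+1)^{6q}\le2^{0.7n}$ for large $n$. ∎

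## Results and discussion

Table 1 shows the effect of each of the two conditions of [2].

Table 1 − Worst-case number of thresholds for lists in $n$ variables with two-variable terms

| Terms | All outputs equal 1 | Arbitrary outputs |
|---|---|---|
| Exactly two true points | 2 (see [2]) | $\Theta(n)$ (Propositions 1, 2) |
| Arbitrary | $2^{n-o(n)}$ (Propositions 9, 10) | $2^{n-\Theta(\sqrt n)}$ (Corollary 2) |

The lower bounds are unconditional and allow arbitrary real weights. The list of Proposition 5 is explicit. For $k=2$ it has at most $n$ nonconstant terms and needs at least $2^{n-3\sqrt n-O(\log n)}$ thresholds, while every Boolean function is realizable with fewer than $2^n$.

For 2-DNF formulas we have determined the exponential growth rate, but not the second-order term. If the worst case is written as $2^{n-e(n)}$, we have shown only that $e(n)=\Omega(n/\log n)$ and $e(n)=O(n/\log\log\log n)$. The formula of Proposition 9 is obtained by a random choice, and its bound is informative only for very large $n$. Closing this gap and finding an explicit formula remain open.

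## Conclusions

The bithreshold realization of decision lists in [2] extends to all flat terms and to no other type of term. With flat terms, arbitrary outputs cost at most linearly many thresholds, and this order is attained. Disjunctions of any other fixed type of term need exponentially many thresholds in the worst case. With conjunctions of two variables the worst case is $2^{n-o(n)}$, the same exponential rate as for arbitrary Boolean functions.

## References

1 **Anthony, M.** Discrete mathematics of neural networks. Philadelphia: SIAM, 2001.

2 **Kotsovsky, V.** Learning of neural nets with bithreshold-like activation function, 2015.

3 **Bohossian, V., Bruck, J.** Multiple threshold neural logic. *Advances in Neural Information Processing Systems*, 1997, **10**.

4 **Buhrman, H., Vereshchagin, N., de Wolf, R.** On computation and communication with small bias. *IEEE Conference on Computational Complexity*, 2007, 24-32.

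5 **Diamond, B. E., Yehudayoff, A.** Explicit exponential lower bounds for exact hyperplane covers. *Discrete Mathematics*, 2022, **345**.

6 **Turán, G., Vatan, F.** Linear decision lists and partitioning algorithms for the construction of neural networks. *Foundations of Computational Mathematics*. Springer, 1997, 414-423.

7 **Chattopadhyay, A., Mahajan, M., Mande, N., Saurabh, N.** Lower bounds for linear decision lists. arXiv:1901.05911, 2019.

8 **Rivest, R.** Learning decision lists. *Machine Learning*, 1987, **2**, 229-246.

9 **Hansen, K. A., Podolskii, V. V.** Exact threshold circuits. *IEEE Conference on Computational Complexity*, 2010, 270-279.

10 **Calderbank, A. R., Frankl, P., Graham, R. L., Li, W.-C. W., Shepp, L. A.** The Sperner capacity of linear and nonlinear codes for the cyclic triangle. *Journal of Algebraic Combinatorics*, 1993, **2**, 31-48.

11 **Blokhuis, A.** On the Sperner capacity of the cyclic triangle. *Journal of Algebraic Combinatorics*, 1993, **2**, 123-124.

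12 **Alon, N.** On the capacity of digraphs. *European Journal of Combinatorics*, 1998, **19**, 1-5.

13 **Gopalan, P., Meka, R., Reingold, O.** DNF sparsification and a faster deterministic counting algorithm. *Computational Complexity*, 2013, **22**, 275-310.

14 **Lovett, S., Wu, K., Zhang, J.** Decision list compression by mild random restrictions. arXiv:1909.10658, 2019.

15 **Erdős, P., Rado, R.** Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 1960, **35**, 85-90.

16 **Aizenman, M., Germinet, F., Klein, A., Warzel, S.** On Bernoulli decompositions for random variables, concentration bounds, and spectral localization. *Probability Theory and Related Fields*, 2009, **143**, 219-238.

17 **Raghavendra, P., Tan, N.** Approximating CSPs with global cardinality constraints using SDP hierarchies. *ACM-SIAM Symposium on Discrete Algorithms*, 2012, 373-387.
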